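# The Factor √2 in Ultrametric Embedding Is Asymptotically Optimal, Unless Closest Pair Can Be Solved Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for fitting an ultrametric to Euclidean data first build an approximate minimum spanning tree and then estimate its cut weights. Cohen-Addad, de Joannis de Verclos and Lagarde (2021) used core-sets to reduce the loss in the second step to $\sqrt2+\varepsilon$, so that a $\gamma$-approximate tree yields a $(\sqrt2\gamma+\varepsilon)$-approximation. We show that this multiplication of losses cannot be avoided without progress on the closest pair problem. If some ratio $c<\sqrt{2\gamma^2-1}$ can be achieved with high probability, polynomially faster than $n^{1+1/(2\gamma^2-1)}$, then worst-case $\gamma$-approximate closest pair can also be solved polynomially faster than this bound, which is the best known for large $\gamma$. If that is impossible for all large $\gamma$, then for all large $c$ a high-probability $c$-approximation takes time $n^{1+1/c^2-o(1)}$. Unconditionally, we show that $\sqrt2\gamma$ is the exact threshold for algorithms that receive a $\gamma$-approximate tree and make $o(n^2)$ distance queries.

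## 1. Introduction

An ultrametric summarizes a dataset by a hierarchy of nested clusters, and the summary is useful to the extent that it respects the original distances. The best ultrametric fit problem, $\mathrm{BUF}_\infty$, asks for an ultrametric $\Delta$ such that $\|x-y\|\le\Delta(x,y)\le\alpha\|x-y\|$ for all pairs of input points, with $\alpha$ minimum. Farach et al. (1995) solve it in roughly quadratic time, which is too slow for large datasets.

The known subquadratic algorithms for high-dimensional inputs share one design. They compute a spanning tree that is minimum up to a factor $\gamma$, estimate its cut weights up to a factor $\delta$, and obtain a $\gamma\delta$-approximation. Cohen-Addad et al. (2020) had $\delta=5$. Cohen-Addad et al. (2021) reached $\delta=\sqrt2+\varepsilon$, and observed that this matches the best known ratio for a single near-linear-time computation of a bichromatic diameter.

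That observation concerns one step of one design. When $\gamma$ is large, nearly all the error comes from the tree. One may hope that another algorithm could absorb the smaller error into the larger and achieve a ratio such as $1.1\gamma$ in the same time. We study whether this is possible.

### 1.1. Our Results

We say that an algorithm has *exponent* $\rho$ if, on $n$ points of $\mathbb R^d$, it runs in time $n^{1+\rho+o(1)}d^{O(1)}$ and is correct with probability $1-o(1)$.

In the closest pair problem $\mathrm{CP}(\gamma)$, two input points are promised to be at distance at most $1$, and we must find two at distance at most $\gamma$. Andoni & Razenshteyn (2015) achieve the exponent
$$\rho_\gamma=\frac1{2\gamma^2-1}.$$

**Theorem 1.** *Let $\gamma>1$ and $1\le c<\sqrt{2\gamma^2-1}$. If Euclidean $\mathrm{BUF}_\infty$ has a $c$-approximation algorithm with exponent smaller than $\rho_\gamma$, then $\mathrm{CP}(\gamma)$ has an algorithm with exponent smaller than $\rho_\gamma$.*

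Fast matrix multiplication beats $\rho_\gamma$ when $\gamma$ is close to $1$ (Valiant, 2015; Alman et al., 2016). For large $\gamma$ we know of no improvement.

**Corollary 1.** *Suppose that for every $\gamma>\gamma_0\ge1$, $\mathrm{CP}(\gamma)$ has no algorithm with exponent smaller than $\rho_\gamma$. Then for every $c\ge\sqrt{2\gamma_0^2-1}$, no $c$-approximation algorithm for Euclidean $\mathrm{BUF}_\infty$ has exponent smaller than $1/c^2$.*

Indeed, given an exponent $0<\rho<1/c^2$, apply Theorem 1 with any $\gamma$ such that $c^2<2\gamma^2-1<1/\rho$.

With exponent $\rho_\gamma$, the core-set algorithm achieves $\sqrt2\gamma+\varepsilon$ on inputs of polynomial spread (Section 2.2). Corollary 1 excludes every ratio below $\sqrt{2\gamma^2-1}=\sqrt2\gamma-O(1/\gamma)$. Under its hypothesis, therefore, the constant $\sqrt2$ cannot be lowered.

The lower-order term also has a meaning. With exponent $\rho$, the known hashing algorithms approximate the closest pair within $\sqrt{(1+\rho)/(2\rho)}$ and the diameter within $\sqrt{2/(1+\rho)}$ (Hajiaghayi & Monemizadeh, 2026). Our lower bound on the ratio, $1/\sqrt\rho$, is exactly the product of the two.

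Theorem 1 transfers a polynomial saving, but the saving may shrink. For nearly orthogonal inputs our reduction preserves every exponent. For $0\le s<t<1$, the problem $\mathrm{CORR}(s,t)$ is the following.

- **Input:** $n$ distinct unit vectors, of which one pair $\{a,b\}$ has $\langle a,b\rangle\ge t$ and every other pair has $|\langle x,y\rangle|\le s$.
- **Output:** the pair $\{a,b\}$.

**Theorem 2.** *Let $\rho>0$ and $1\le c^2<\frac{(1+t)(1-s)}{(1-t)(1+s)}$. If Euclidean $\mathrm{BUF}_\infty$ has a $c$-approximation algorithm with exponent $\rho$, then $\mathrm{CORR}(s,t)$ has an algorithm with exponent $\rho$.*

In particular, such an algorithm solves the light bulb problem (Valiant, 1988) with exponent $\rho$, in dimension $\omega(\log n)$ and for any correlation above $(c^2-1)/(c^2+1)$. For $\rho<1/c^2$ and correlations $t$ just above this threshold, this beats the time $n^{2/(1+t)}$ of Dubiner (2010).

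Our last result needs no hypothesis. Kruskal trees are defined in Section 2.2.

**Proposition 1.** *Suppose an algorithm receives a $\gamma$-Kruskal tree of $n$ Euclidean points and otherwise accesses them only by distance queries. If it achieves a ratio $c<\sqrt2\gamma$ with probability at least $2/3$, then it makes at least $\frac13\binom{n-1}2$ queries in the worst case.*

This threshold is exact. The centers used by the core-set algorithm are convex combinations of $O(1/\varepsilon)$ input points, so for fixed $\varepsilon$ that algorithm can be run with $\tilde O(n)$ distance queries.

### 1.2. Related Work

The closest earlier lower bounds are those of Cohen-Addad et al. (2020). Under SETH, they show that estimating the optimal distortion in $\ell_\infty$ within a factor below $3/2$ needs nearly quadratic time. For Euclidean inputs they obtain a superlinear bound for some factor slightly above $1$, under an average-case assumption that they call the Colinearity Hypothesis and relate to the light bulb problem. Corollary 1 uses a worst-case assumption, applies to arbitrarily large constant ratios, and gives an explicit exponent. The assumptions differ, so it does not subsume their results.

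Bathie & Lagarde (2025) give a $c$-approximation with exponent $1/c$. They also correct the accounting for the spanning tree step, and give a construction with exponent $1/\gamma^2$. Both bounds carry a factor logarithmic in the spread. With their tree, the core-set algorithm achieves ratio $c+\varepsilon$ with exponent $2/c^2$.

Several of our tools are borrowed. Reflection was used to relate near and far neighbors by Goel et al. (2001). The problem $\mathrm{CORR}$ is a case of the outlier correlation problem of Valiant (2015) and Karppa et al. (2016). Reducing arbitrary inputs to random-looking spherical ones is the strategy of Andoni & Razenshteyn (2015), and our way of growing a subspace resembles the iteration of Bădoiu et al. (2002). We use product filters as in Becker et al. (2016) and Christiani (2017), and the hash functions of Datar et al. (2004). Proposition 1 adapts the hidden-pair argument of Indyk (1999). Andoni et al. (2026) prove a lower bound for spanners in which two sources of error also multiply.

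### 1.3. Technical Overview

Consider $n$ orthonormal vectors and alter one pair. If the pair becomes antipodal, $\Delta$ must give it a value of at least $2$. If it moves to distance $\sqrt2/\gamma$, the input is itself an ultrametric, and $\Delta$ must give the pair at most $c\sqrt2/\gamma$. For $c<\sqrt2\gamma$ no value serves both inputs. This proves Proposition 1.

It does not yet give a reduction. An algorithm that sees coordinates may easily verify that there is no antipodal pair, and then return a flat ultrametric that says nothing about the close pair. We therefore *twist* the input. We arrange groups of points in a cycle and rotate each group slightly relative to the previous one, for a total angle of $\pi$. A close pair stays close across every link except the last, where it becomes nearly antipodal. The output must then rule out some possible locations of the pair. After a constant number of twists, the graph of the remaining locations has many small separators, and we can recurse with no loss in the exponent (Section 3).

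To treat arbitrary inputs, we show that hashing either beats $\rho_\gamma$ on its own or isolates the close pair in a bucket that is a valid instance of $\mathrm{CORR}$ (Section 4).

## 2. Preliminaries

We work on a real RAM that can sample uniform and Gaussian variables. All parameters other than $n$ and $d$ are constants. In the proofs, running times omit factors $n^{o(1)}d^{O(1)}$. Subroutines are stopped when they exceed their time bound, inputs of bounded size are solved by brute force, and every reported pair is checked.

### 2.1. Ultrametric embedding

A metric $\Delta$ is an *ultrametric* if $\Delta(x,y)\le\max(\Delta(x,z),\Delta(z,y))$ for all $x,y,z$. Let $\alpha^*$ be the optimum of $\mathrm{BUF}_\infty$. A *$c$-approximation* is an ultrametric such that
$$\|x-y\|\le\Delta(x,y)\le c\,\alpha^*\|x-y\|\quad\text{for all }x,y.$$
It is output as a tree with $O(n)$ nodes. For any $r>0$, the relation $\Delta(x,y)<r$ is an equivalence relation, and its classes can be read from the tree in linear time.

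### 2.2. The algorithm of Cohen-Addad et al. (2021)

A spanning tree is a *$\gamma$-Kruskal tree* if, for all $x,y$, every edge on the tree path from $x$ to $y$ has length at most $\gamma\|x-y\|$. From such a tree, Cohen-Addad et al. (2021) compute a $(\sqrt2+\varepsilon)\gamma$-approximation in time $O_\varepsilon(nd\log n)$.

**Fact 1** (Andoni & Razenshteyn, 2015). *Fix $\gamma>1$. Given $r>0$ and $n$ points of $\mathbb R^d$, one can build in time $dn^{1+\rho_\gamma+o(1)}$ a data structure with query time $dn^{\rho_\gamma+o(1)}$ and the following guarantee. If a stored point is within distance $r$ of the query, then with constant probability a stored point within distance $\gamma r$ is returned.*

Splitting the input at random into stored points and queries, and repeating, solves $\mathrm{CP}(\gamma)$ with exponent $\rho_\gamma$.

A standard use of Fact 1 also gives a $(1+\varepsilon)\gamma$-Kruskal tree with this exponent when the spread is polynomial. For each $r$ in a geometric progression of ratio $1+\varepsilon$, perform $O(\log n)$ Borůvka rounds. In each round, for every bit position and bit value, store the points whose component name has that bit and query with the others. This connects all pairs at distance at most $r$ by edges of length at most $\gamma r$. A minimum spanning tree of the edges found is the required tree. We use this upper bound only for comparison.

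### 2.3. Gaussian filters

Let $\mathcal N$ be the centered Gaussian distribution on $\mathbb R^d$ with covariance $I/(2\ln n)$. If $g$ has law $\mathcal N$, or is an orthogonal projection of such a vector, then
$$\Pr[\langle g,v\rangle\ge\theta]\le n^{-\theta^2/\|v\|^2}\qquad(\theta>0).\tag{1}$$
For a collection $Y$ of at most $n$ unit vectors, the *bucket* of $g$ is $B_\theta(g)=\{x\in Y:\langle g,x\rangle\ge\theta\}$.

**Lemma 1.** *For each $\lambda\ge0$ there is a random family $\mathcal G_\lambda$ of $n^{\lambda+o(1)}$ vectors, each with law $\mathcal N$, such that:*

*(a) For $0<\theta\le1$, all nonempty buckets $B_\theta(g)$ with $g\in\mathcal G_\lambda$ can be listed in expected time $n+n^{\lambda+1-\theta^2}$.*

*(b) Fix a subspace $\Pi$ of dimension at most $2$ and a target $y\in\Pi$ with $\|y\|^2\le\lambda$. One can designate a member $g^*=y+e+z$ of $\mathcal G_\lambda$, where $\|e\|=o(1)$ with probability $1-o(1)$, and $z$ is distributed as the projection of $\mathcal N$ onto $\Pi^\perp$.*

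*Proof.* Let $k=\lceil(\ln n)^{1/3}\rceil$. Draw $k$ lists, each of $\lceil n^{\lambda/k}e^{\sqrt{\ln n}}\rceil=n^{o(1)}$ independent Gaussian vectors with covariance $I/(2k\ln n)$. The family consists of all sums of one vector from each list, and is stored implicitly.

For (a), fix $x\in Y$ and compute its inner products with all list vectors. Enumerate sums by backtracking, abandoning a prefix when its best completion falls below $\theta$. This takes time $n^{o(1)}$ per bucket containing $x$. By (1), the expected number of such buckets is at most $n^{\lambda-\theta^2+o(1)}$.

For (b), choose from each list the vector whose projection onto $\Pi$ is nearest to $y/k$. Measured in standard deviations, $y/k$ has norm $h\le\sqrt{2\lambda\ln n/k}$. A given projection lies within one standard deviation of $y/k$ with probability
$$\Omega\big(e^{-(h+1)^2/2}\big)\ge n^{-\lambda/k}e^{-O((\ln n)^{1/3})}.$$
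So with probability $1-o(1)$ every list contains such a vector, and then $\|e\|\le\sqrt{k/(2\ln n)}$. The choices depend only on the projections onto $\Pi$, so $z$ has the stated law. □

## 3. Lower bounds from nearly orthogonal inputs

### 3.1. Distance queries

*Proof of Proposition 1.* Choose a pair $\{i,j\}\subseteq\{2,\dots,n\}$ uniformly at random. Let $X^+$ and $X^-$ be sets of $n$ unit vectors that are pairwise orthogonal, except that $\langle x_i,x_j\rangle$ is $1-1/\gamma^2$ in $X^+$ and $-1$ in $X^-$. The star centered at $x_1$ is a $\gamma$-Kruskal tree of both.

A correct output for $X^-$ has $\Delta(x_i,x_j)\ge2$. Since $X^+$ has $\alpha^*=1$, a correct output for it has $\Delta(x_i,x_j)\le c\sqrt2/\gamma<2$.

Fix the random bits of an algorithm making at most $q$ queries, and answer every query by $\sqrt2$. With probability at least $1-q/\binom{n-1}2$, it does not query $\{i,j\}$. It then behaves identically on $X^+$ and $X^-$, and errs on one of them. The two error probabilities sum to at most $2/3$, so $q\ge\frac13\binom{n-1}2$. □

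### 3.2. A reduction that preserves the exponent

We now prove Theorem 2. By the assumption on $c$, we can fix an integer $K\ge2$ with
$$c^2\,\frac{1+s}{1-s}\,\big(1-t\cos(\pi/K)\big)<1+t.\tag{2}$$
For $0\le j\le K$ let $u_j=(\cos(j\pi/K),\sin(j\pi/K))$, so that $u_K=-u_0$.

Let $X$ be a subset of the input of $\mathrm{CORR}(s,t)$. Its *twist* by a labeling $\ell:X\to\{0,\dots,K\}$ is the set of unit vectors $x\otimes u_{\ell(x)}\in\mathbb R^{2d}$. We identify each point with its image. Twisting multiplies $\langle x,y\rangle$ by $\langle u_{\ell(x)},u_{\ell(y)}\rangle$. The *classes* of an ultrametric on the twist are those of the relation $\Delta(x,y)<\sqrt{2+2t}$.

**Lemma 2.** *Suppose that $a,b\in X$ and that $\Delta$ is a $c$-approximation for the twist.*

*(i) If $|\ell(a)-\ell(b)|\le1$, then $a$ and $b$ are in the same class.*

*(ii) If $\{\ell(a),\ell(b)\}=\{0,K\}$, then $a$ and $b$ are in different classes.*

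*Proof.* Let $r$ be the distance between the images of $a$ and $b$. In case (ii), $\Delta(a,b)\ge r\ge\sqrt{2+2t}$.

In case (i), $r^2\le2-2t\cos(\pi/K)\le2$, and all other distances lie in $[\sqrt{2-2s},\sqrt{2+2s}]$. Assigning $r$ to $\{a,b\}$ and $\sqrt{2+2s}$ to all other pairs defines an ultrametric, so $\alpha^*\le\sqrt{(1+s)/(1-s)}$. By (2), $\Delta(a,b)\le c\alpha^*r<\sqrt{2+2t}$. □

The reduction replaces a set $X$ of $m$ points by a family of smaller sets, one of which still contains $a$ and $b$. Choose integers $L$, then $M\ge\max(2^{L+1},K+2)$, then $R$, large enough that
$$2^{-L\rho}+4^{1+\rho}(LK+2)M^{-\rho}+M^KR^{-\rho}\le\tfrac12.\tag{3}$$

Assume $m\ge M$, and split $X$ into *blocks* $X_1,\dots,X_M$ of at most $\lceil m/M\rceil\le2m/M$ points each. For a set or sequence $F$ of indices, write $X_F=\bigcup_{i\in F}X_i$. For every sequence $I=(i_1,\dots,i_K)$ of distinct indices, let $\ell_I$ be $j$ on $X_{i_j}$ and $0$ outside $X_I$. Run the $\mathrm{BUF}_\infty$ algorithm separately on each of these twists. Call a class *large* if it has more than $m/R$ points, and *small* otherwise.

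Define a graph $G$ on $X$ by joining $x$ and $y$ if, for every $I$:

- when $|\ell_I(x)-\ell_I(y)|\le1$, they share a large class of $I$; and
- when $\{\ell_I(x),\ell_I(y)\}=\{0,K\}$, they do not share a large class of $I$.

The *type* of a point records its block and, for each $I$, its large class if it has one. There are constantly many types, and adjacency in $G$ depends only on types.

**Claim 1.** *Let $Z\subseteq X$ be a nonempty union of types. There are a nonempty union of types $C\subseteq Z$ with $|C|\le2^{-L}m$, and a set $F$ of at most $LK+1$ indices, such that every edge from $C$ to $Z\setminus C$ ends in $X_F$.*

*Proof.* Start with $C=Z$ and $F=\emptyset$, for which the condition on edges holds. We perform the following step at most $L$ times, preserving that condition. Greedily grow a path $x_0,x_1,\dots$ in $G[C]$ whose vertices lie in distinct blocks, until it has $K+2$ vertices or cannot be extended.

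Suppose the path gets stuck at $x_j$ with $j\le K$. Then every point with the type of $x_j$ has all its neighbors in $C$ inside the blocks visited. Add these at most $K+1$ blocks to $F$, replace $C$ by the type of $x_j$, and stop. A type lies within one block, so $|C|\le2m/M\le2^{-L}m$.

Otherwise, let $I$ list the blocks of $x_1,\dots,x_K$. The labels $\ell_I$ along the path are $0,1,\dots,K,0$. By the definition of $G$, the points $x_0,\dots,x_K$ lie in one large class $A$ of $I$, and $x_{K+1}\notin A$. Hence $A$ splits $C\setminus X_I$ into two nonempty unions of types, one containing $x_0$ and the other $x_{K+1}$. All their points have label $0$, so no edge joins the two parts. Replace $C$ by the smaller part and add $I$ to $F$. This at least halves $|C|$ and adds at most $K$ indices. □

---
**Algorithm 1** Cover$(X)$

1. Run the $\mathrm{BUF}_\infty$ algorithm on all the twists $\ell_I$, and output every small class.
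2. Starting from $Z=X$, repeatedly take $(C,F)$ from Claim 1, output $C$, and remove $C$ from $Z$, until $Z$ is empty.
3. For each index $i$, let $U_i$ be the union of the sets $C$ whose associated $F$ contains $i$. Cut $U_i$ into as few pieces of size at most $\lceil m/M\rceil$ as possible, and output the union of each piece with $X_i$.
---

Once the sizes of the types are known, Step 2 is a computation of constant size. Apart from at most $M^K$ calls to the $\mathrm{BUF}_\infty$ algorithm, Cover therefore takes time $O(md)$.

**Claim 2.** *The sets $S$ output by Cover always satisfy $\sum_S|S|^{1+\rho}\le\frac12m^{1+\rho}$. If $a,b\in X$ and all calls are correct, then some output set contains both $a$ and $b$.*

*Proof.* Step 1 contributes at most $M^Km(m/R)^\rho$ to the sum, and Step 2 at most $m(2^{-L}m)^\rho$. Since $\sum_i|U_i|\le(LK+1)m$, Step 3 outputs at most $(LK+2)M$ sets, each of size at most $4m/M$. The first assertion follows from (3).

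If $a$ and $b$ share a small class, Step 1 outputs it. Otherwise Lemma 2 shows that they are adjacent in $G$. Let $C$ be the first set of Step 2 containing one of them, say $a$. Either $b\in C$, or $b\in X_i$ for some $i\in F$. In the latter case $a\in U_i$, and Step 3 outputs a set containing both. □

*Proof of Theorem 2.* Apply Cover recursively, and use brute force on sets of at most $\max(M,\log n)$ points. By Claim 2, the depth is $O(\log n)$, and the sum of $|S|^{1+\rho}$ over all sets in the recursion is at most $2n^{1+\rho}$. This bounds the running time.

Follow one branch of sets containing $a$ and $b$. It involves $O(\log n)$ calls, each on more than $\log n$ points and hence correct with probability $1-o(1)$. The pair is found with probability at least $(1-o(1))^{O(\log n)}=n^{-o(1)}$, so $n^{o(1)}$ repetitions suffice. □

This proof uses the success probability $1-o(1)$. We do not claim Theorems 1 and 2 for $\mathrm{BUF}_\infty$ algorithms that succeed only with probability $2/3$.

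## 4. Removing the orthogonality assumption

We turn to Theorem 1. Write $\rho=\rho_\gamma$ and $t_\gamma=1-1/\gamma^2$, so that
$$1+\rho=\frac2{1+t_\gamma},\qquad\frac{1+t_\gamma}{1-t_\gamma}=2\gamma^2-1>c^2.$$
By continuity and Theorem 2, there are constants $0<s<t'<t_\gamma$ and $0<\rho'<\rho$ such that $\mathrm{CORR}(s,t')$ has an algorithm with exponent $\rho'$.

Below, the constants hidden in $O(\eta)$, $O(\sigma)$, $O(\kappa)$ and $O(\varepsilon)$ depend only on $\gamma$. Markov's inequality turns expected running times into worst-case ones while keeping a constant success probability.

### 4.1. Points on a sphere

We first allow any number of correlated pairs, provided that any of them is an acceptable answer.

**Lemma 3.** *There are constants $\sigma,\beta>0$ and an algorithm with the following guarantee. Given at most $n$ unit vectors, two of which have inner product at least $t_\gamma-\sigma$, it finds two with inner product greater than $\sigma$, with constant probability and in time $n^{1+\rho-\beta}$.*

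*Proof.* Choose $\eta>0$ small in terms of $\gamma$ and $s$. Then choose $\sigma>0$ small in terms of $\eta$, $\rho-\rho'$ and $t_\gamma-t'$. Call a pair *good* if its inner product exceeds $\sigma$. Equal vectors are found by sorting, so assume there are none. Define
$$\bar\rho=\frac2{1+t_\gamma-\sigma}-1=\rho+O(\sigma),\qquad\xi=\frac{\bar\rho}{1+\bar\rho}.$$

The procedure Scan$(\lambda,\theta_1,\theta_2)$ tests the pairs of distinct vectors in $B_{\theta_1}(g)\times B_{\theta_2}(g)$, for $g\in\mathcal G_\lambda$, until it meets a good one. If $(x,x')$ is not good, then $\|\theta_1x+\theta_2x'\|^2\le(1+\sigma)(\theta_1^2+\theta_2^2)$. By (1), this pair appears for a given $g$ with probability at most $n^{-(\theta_1^2+\theta_2^2)/(1+\sigma)}$. For $\theta_1,\theta_2\in(0,1]$, Scan thus takes expected time
$$n+n^{\lambda+2-\theta_1^2-\theta_2^2+2\sigma}.\tag{4}$$

For the analysis, let $\{a,b\}$ be a pair with the largest inner product $t$. Put $\Pi=\operatorname{span}(a,b)$ and $y_0=(a+b)/(1+t)$. Then
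$$\langle y_0,a\rangle=\langle y_0,b\rangle=1,\qquad\|y_0\|^2=\frac2{1+t}\le1+\bar\rho\le2.$$
Call a vector $x\notin\{a,b\}$ *attached* if it forms a good pair with $a$ or $b$, and *free* otherwise. A free vector has $\langle y_0,x\rangle\le2\sigma$. With $z$ as in Lemma 1(b), let
$$H=\{x\notin\{a,b\}:\langle y_0+z,x\rangle\ge1-4\eta\}.$$

The law of $z$ depends on neither $\lambda$ nor the target. The three events below are exhaustive, so one of them has probability at least $1/3$. We give a procedure for each, and the algorithm runs all three.

**Case 1: $H$ contains an attached vector.** After possibly exchanging $a$ and $b$, with probability at least $1/6$ some attached $x\in H$ has $\langle x,a\rangle\ge\langle x,b\rangle$. Then $\sigma<\langle x,a\rangle\le t$.

The vector $w=y_0-a=(b-ta)/(1+t)$ is orthogonal to $a$, and $\|w\|^2=(1-t)/(1+t)\le\bar\rho$. Since $t\le(1+t)/2=1/(1+\|w\|^2)$, we have
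$$\langle w,x\rangle\le\frac{1-t}{1+t}\langle x,a\rangle\le t\|w\|^2\le\xi.$$
Take $\lambda=1+(1-\xi)^2\bar\rho$ and the target $y_0-\xi w=a+(1-\xi)w$. Then $\langle g^*,a\rangle\ge1-o(1)$ and $\langle g^*,x\rangle\ge1-4\eta-\xi^2-o(1)$. So Scan$(\lambda,\,1-\eta,\,1-5\eta-\xi^2)$ finds a good pair. Using $\xi=\bar\rho(1-\xi)$, the power of $n$ in (4) is at most
$$1+(1-\xi)^2\bar\rho+2\xi^2+O(\eta)=1+\bar\rho-\bar\rho\,\xi^2+O(\eta)<1+\rho.$$

**Case 2: $H$ contains a good pair of free vectors.** Both vectors have $\langle z,x\rangle\ge1-4\eta-2\sigma$. Taking the target $0$ shows that Scan$(0,\,1-5\eta,\,1-5\eta)$ finds a good pair. By (4) it takes expected time $n$.

**Case 3: neither holds.** Take $\lambda=(1-\eta)^2(1+\bar\rho)$ and $\theta=1-\eta-\sigma$. Run the algorithm for $\mathrm{CORR}(s,t')$ on every bucket $B_\theta(g)$ of size at most $m=n^{1-(1-\eta-5\sigma)^2}$. The power of $n$ in the running time is at most
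$$\lambda+(1+\rho')(2\eta-\eta^2)+O(\sigma)=1+\rho-(\rho-\rho')(2\eta-\eta^2)+O(\sigma)<1+\rho.$$

For the target $(1-\eta)y_0$, we show that $B=B_\theta(g^*)$ is a valid instance of size at most $m$, outside an event of probability $o(1)$. It contains $a$ and $b$. Any other $x\in B$ has $\langle y_0+z,x\rangle\ge\theta-\sqrt2\eta-o(1)$, and so lies in $H$. Hence all these vectors are free, $\{a,b\}$ is the only good pair in $B$, and every other $x\in B$ satisfies
$$\langle z,x\rangle\ge\theta-(1-\eta)\langle y_0,x\rangle-o(1)\ge1-\eta-4\sigma.\tag{5}$$
By (1), the expected number of vectors with $\langle z,x\rangle\ge1-\eta-4\sigma$ is $o(m)$. This gives the bound on the size.

It remains to exclude inner products below $-s$. Suppose $x,x'$ are free and $\langle x,x'\rangle<-s$. Applying (1) to $x+x'$, both satisfy (5) with probability at most $n^{-2(1-\eta-4\sigma)^2/(1-s)}=o(n^{-2})$. Suppose next that a free $x$ has inner product below $-s$ with $a$ or $b$. Then $\langle y_0,x\rangle\le-(s-\sigma)/2$, and (5) requires $\langle z,x\rangle\ge1+s/4$. This has probability $o(1/n)$. A union bound completes the proof. □

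### 4.2. Arbitrary point sets

*Proof of Theorem 1.* Let $a,b$ be input points at distance at most $1$, and take $\sigma,\beta$ from Lemma 3. Set $W=4/\rho$ and $D=6W$. Choose $\kappa>0$ small in terms of $\gamma$ and $\sigma$, and then $\varepsilon>0$ small in terms of $\gamma$, $\kappa$ and $\beta$. Let
$$k=\lceil2(D+1)^2/\varepsilon^2\rceil,\qquad\theta_i=\varepsilon^{k+2-i}\quad(0\le i\le k+1).$$

We describe constantly many procedures. On every input, one of them finds a pair at distance at most $\gamma$, with running time divided by success probability at most $n^{1+\rho-\Omega(1)}$. Repeating each procedure accordingly proves the theorem.

**Few points near $a$.** Suppose fewer than $n^{1-\theta_0}$ points lie within distance $D$ of $a$. Let $h(x)=\lfloor\langle g,x\rangle/W+u\rfloor$, with $g$ a standard Gaussian vector and $u$ uniform in $[0,1]$. Then $\Pr[h(a)\ne h(b)]\le1/W\le1/4$. If $\|x-a\|>D$, then $\Pr[h(x)=h(a)]\le W/D=1/6$, so this probability is below $1/e$ even conditioned on $h(a)=h(b)$.

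Partition the input using $\lceil\theta_0\ln n\rceil$ independent such functions. The points $a,b$ share a cell with probability $\Omega(n^{-2\theta_0/W})=\Omega(n^{-\theta_0\rho/2})$. Given this, their cell has expected size at most $2n^{1-\theta_0}$. Apply Fact 1 to every cell of size at most $4n^{1-\theta_0}$, in total time $n^{1+(1-\theta_0)\rho}$. The ratio of time to success probability is at most $n^{1+\rho-\theta_0\rho/2}$.

From now on, assume that at least $n^{1-\theta_0}$ points lie within distance $D$ of $a$.

**Choosing a subspace.** For an affine subspace $V$, write $x=\pi(x)+r(x)\hat x$. Here $\pi$ is the orthogonal projection onto $V$, $r(x)$ is the distance to $V$, and $\hat x$ is a unit vector, or $0$ if $x\in V$. Call $x$ *active* if $r(a)|\langle\hat a,\hat x\rangle|>\varepsilon$ or $r(b)|\langle\hat b,\hat x\rangle|>\varepsilon$.

**Claim 3.** *There is $i\le k$ such that, with $\theta=\theta_{i+1}$, the following holds with probability $\Omega(n^{-2\varepsilon\theta})$ over independent uniform input points $x_0,\dots,x_i$. We have $\|x_0-a\|\le D$, and fewer than $n^{1-\theta}$ points are active for the affine hull $V$ of $x_0,\dots,x_i$.*

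*Proof of the claim.* Consider the following process. Pick $x_0$ uniformly among the points within distance $D$ of $a$. As long as at least $n^{1-\theta_{j+1}}$ points are active for the hull of $x_0,\dots,x_j$, pick $x_{j+1}$ uniformly among them.

Initially $r(a)^2+r(b)^2\le2(D+1)^2$. Adding a point $x$ lowers this quantity by $r(a)^2\langle\hat a,\hat x\rangle^2+r(b)^2\langle\hat b,\hat x\rangle^2$, which exceeds $\varepsilon^2$ when $x$ is active. So the process stops at an index at most $k$, and some index $i$ has probability at least $1/(k+1)$. Under independent uniform sampling, each sequence ending at index $i$ retains at least a fraction $n^{-(\theta_0+\dots+\theta_i)}\ge n^{-2\varepsilon\theta}$ of its probability. □

We try every $i$. Let $\varphi(x)=(\pi(x),r(x))\in V\times\mathbb R$, and note that
$$\|x-x'\|^2=\|\varphi(x)-\varphi(x')\|^2+2r(x)r(x')\big(1-\langle\hat x,\hat x'\rangle\big).\tag{6}$$
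Both $\varphi(a)$ and $\varphi(b)$ lie in the ball of radius $D+1$ around $(x_0,0)$, which has bounded dimension. Choose $p$ and $q$ at random from an $\varepsilon$-net of this ball. With constant probability, $\|\varphi(a)-p\|\le\varepsilon$ and $\|\varphi(b)-q\|\le\varepsilon$. Define
$$P=\{x:\|\varphi(x)-p\|\le\varepsilon\},\qquad Q=\{x:\|\varphi(x)-q\|\le\varepsilon\},\qquad Y=P\cup Q.$$

These preparations take linear time and succeed with probability $\Omega(n^{-2\varepsilon\theta})$. It therefore suffices to show that, when they succeed, we can finish with constant probability in time $n^{1+\rho-3\varepsilon\theta}$.

**Two easy cases.** If $|Y|\le4n^{1-\theta}$, apply Fact 1 to $Y$, in time $n^{(1-\theta)(1+\rho)}$. Otherwise we may assume $|P|>2n^{1-\theta}$, because the rest of the argument is symmetric in $a$ and $b$. Then $P$ has more than $n^{1-\theta}$ inactive points. If all of them lie within distance $\gamma$ of $b$, testing $n^{1+\theta}$ random pairs succeeds.

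So assume that some inactive $x\in P$ has $\|x-b\|>\gamma$. Put
$$S=\|\pi(a)-\pi(b)\|^2+r(a)^2+r(b)^2,\qquad t=\langle\hat a,\hat b\rangle.$$
Since $x$ is inactive and $\|\varphi(x)-\varphi(a)\|\le2\varepsilon$, equation (6) gives $\|x-b\|^2\le S+O(\varepsilon)$. Also $\|a-b\|^2=S-2r(a)r(b)t\le1$. Thus
$$S\ge\gamma^2-O(\varepsilon),\qquad 2r(a)r(b)\,t\ge S-1.\tag{7}$$

As $r(a),r(b)\le D+1$, it follows that both are bounded below by a positive constant depending only on $\gamma$. Consequently $\hat x$ is a unit vector for every $x\in Y$, and every inactive point has $|\langle\hat x,\hat a\rangle|,|\langle\hat x,\hat b\rangle|=O(\varepsilon)$. Finally, $2r(a)r(b)\le S$ and (7) give
$$t\ge1-1/S\ge t_\gamma-O(\varepsilon).\tag{8}$$

**If $t\ge t_\gamma+\kappa$, hashing suffices.** Apply Lemma 1 to the vectors $\hat x$ for $x\in Y$, with $\lambda=2\theta/(1+t_\gamma+\kappa)$, threshold $(1-\varepsilon)\sqrt\theta$, subspace $\operatorname{span}(\hat a,\hat b)$ and target $\sqrt\theta(\hat a+\hat b)/(1+t)$.

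With probability $1-o(1)$, the bucket of $g^*$ contains $a$ and $b$, and each inactive point in it has $\langle z,\hat x\rangle\ge(1-O(\varepsilon))\sqrt\theta$. There are fewer than $n^{1-\theta}$ active points. By (1), with probability $1-o(1)$ the bucket therefore has at most $n^{1-\theta+C_\gamma\varepsilon\theta}$ points, for some constant $C_\gamma\ge2$.

Apply Fact 1 to the original points of every bucket of at most this size. Since $\lambda\le\theta(1+\rho-\kappa/2)$, the power of $n$ in the running time is at most
$$\lambda+(1+\rho)(1-\theta+C_\gamma\varepsilon\theta)\le1+\rho-\theta\big(\kappa/2-O(\varepsilon)\big)\le1+\rho-3\varepsilon\theta.$$

**If $t<t_\gamma+\kappa$, the set $Y$ is nearly spherical.** By (8), $S\le\gamma^2+O(\kappa)$. By (7), $2r(a)r(b)\ge(S-1)/t\ge\gamma^2-O(\kappa)$. Hence
$$\|\varphi(a)-\varphi(b)\|^2=S-2r(a)r(b)=O(\kappa).$$
All $x,x'\in Y$ then satisfy $\|\varphi(x)-\varphi(x')\|^2=O(\kappa)$ and $2r(x)r(x')\le\gamma^2+O(\sqrt\kappa)$. If in addition $\langle\hat x,\hat x'\rangle>\sigma$, equation (6) gives
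$$\|x-x'\|^2\le(1-\sigma)\gamma^2+O(\sqrt\kappa)<\gamma^2.$$
By (8), $t\ge t_\gamma-\sigma$. Lemma 3 therefore finds such a pair with constant probability, in time $n^{1+\rho-\beta}\le n^{1+\rho-3\varepsilon\theta}$. This covers all cases and proves Theorem 1. □

## References

Alman, J., Chan, T. M., and Williams, R. Polynomial representations of threshold functions and algorithmic applications. FOCS, 2016.

Andoni, A., Paez, M., Singal, K., and Zhang, T. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

Andoni, A. and Razenshteyn, I. Optimal data-dependent hashing for approximate near neighbors. STOC, 2015.

Bădoiu, M., Har-Peled, S., and Indyk, P. Approximate clustering via core-sets. STOC, 2002.

Bathie, G. and Lagarde, G. A $(1+\epsilon)$-approximation for ultrametric embedding in subquadratic time. arXiv:2503.13409, 2025.

Becker, A., Ducas, L., Gama, N., and Laarhoven, T. New directions in nearest neighbor searching with applications to lattice sieving. SODA, 2016.

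Christiani, T. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. SODA, 2017.

Cohen-Addad, V., de Joannis de Verclos, R., and Lagarde, G. Improving ultrametrics embeddings through coresets. ICML, 2021.

Cohen-Addad, V., Karthik C. S., and Lagarde, G. On efficient low distortion ultrametric embedding. ICML, 2020.

Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG, 2004.

Dubiner, M. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 2010.

Farach, M., Kannan, S., and Warnow, T. A robust model for finding optimal evolutionary trees. *Algorithmica*, 1995.

Goel, A., Indyk, P., and Varadarajan, K. Reductions among high dimensional proximity problems. SODA, 2001.

Hajiaghayi, M. and Monemizadeh, M. Finding the farthest in high dimensions: Dynamic diameter and farthest-neighbor search. arXiv:2611.17050, 2026.

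Indyk, P. Sublinear time algorithms for metric space problems. STOC, 1999.

Karppa, M., Kaski, P., and Kohonen, J. A faster subquadratic algorithm for finding outlier correlations. SODA, 2016.

Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

Valiant, L. G. Functionality in neural nets. COLT, 1988.
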